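\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, stmaryrd}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Global exact controllability to generic trajectories for a viscous Burgers-particle system with particle supported control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a point mass in a one-dimensional viscous Burgers fluid, the only control being a force applied to the mass. The target is any uncontrolled solution which is not at rest and whose particle converges to an irrational position. This is the case for a generic initial condition. We prove that the fluid velocity, the particle velocity and the particle position can be driven exactly onto the target from every initial state, in a time which depends on the target but not on the initial state. We also prove local exact controllability to these targets on every interval $[t_0,T]$ with $0<t_0<T$. No Diophantine condition is needed. The proof continues the adjoint system to complex times, where the motion of the particle separates the spectra of the two fluid intervals.
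\end{abstract}

\bigskip

\noindent{\bf Keywords.} Fluid-structure interaction, controllability to trajectories, viscous Burgers equation \\
\noindent{\bf AMS subject classifications.} 35Q35, 35R37, 93B05, 93B07, 93C20.

\tableofcontents

\section{Introduction and main results}
A point mass immersed in a viscous one-dimensional fluid is pushed by an external force. We ask whether this scalar force can make the whole system coincide, in finite time, with a given uncontrolled motion. The equations are
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t u-\partial_{xx}u+u\partial_x u=0, & t\in(0,T),\ x\in(0,1)\setminus\{h(t)\},\\[1mm]
u(t,0)=u(t,1)=0, & t\in(0,T),\\[1mm]
u(t,h(t))=h'(t), & t\in(0,T),\\[1mm]
mh''(t)=\llbracket\partial_xu\rrbracket(t,h(t))+g(t), & t\in(0,T),\\[1mm]
u(0,\cdot)=u_0,\quad h(0)=h_0,\quad h'(0)=\ell_0.
\end{array}
\right.
\end{equation}
The unknowns are the velocity $u$ of the fluid and the position $h$ of the particle. The mass $m>0$ is fixed, $g$ is the control, and $\llbracket f\rrbracket(x)=f(x^+)-f(x^-)$.

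The model is due to V\'azquez and Zuazua \cite{VZ1,VZ2}, who studied its large time behavior and the absence of collisions. The first controllability results use the boundary of the fluid. Local null controllability was proved by Doubova and Fern\'andez-Cara \cite{DFC} with two controls and by Liu, Takahashi and Tucsnak \cite{LTT} with one. Imanuvilov \cite{Ima} treated local controllability to trajectories.

A force on the particle is a much weaker input. The linearization of \eqref{sys} at a state of rest is a parabolic problem with a pointwise control, and such problems depend on the arithmetic of the control point. For the heat equation, null controllability fails in every time at rational points and also at some irrational points \cite{Dol}. Accordingly, C\^indea, Micu, Roven\c{t}a and Tucsnak \cite{CMRT} bring \eqref{sys} to rest at irrational algebraic positions, in a time depending on the data. Ramaswamy, Roy and Takahashi removed this dependence by means of an Oleinik type bound from \cite{Cor}:

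\begin{Theorem}[\cite{RRT}]
For $\varepsilon>0$ and $h_T\in(0,1)$ there is $T>0$ such that every $(h_0,\ell_0,u_0)\in(0,1)\times\R\times L^2(0,1)$ can be driven by some $g\in L^2(0,T)$ to a state with $|h(T)-h_T|<\varepsilon$, $h'(T)=0$ and $u(T,\cdot)=0$.
\end{Theorem}

In both works the target is at rest. Our purpose is to reach moving targets. We call \emph{free trajectory} a solution $(\bar h,\bar u)$ of \eqref{sys} with $g=0$. It exists for all $t\geq0$, and $\bar h(t)$ has a limit $h_\infty\in(0,1)$ as $t\to\infty$. We assume that
\begin{equation}\label{hyp}
\bar u\not\equiv0\qquad\text{and}\qquad h_\infty\notin\mathbb Q.
\end{equation}
This holds for a residual set of compatible $H^1$ initial data (Proposition \ref{free}). Our main result is the following.

\begin{Theorem}\label{main}
Let $(\bar h,\bar u)$ be a free trajectory satisfying \eqref{hyp}. There exists $T_*>0$ such that, for all $T\geq T_*$ and all $(h_0,\ell_0,u_0)\in(0,1)\times\R\times L^2(0,1)$, there is $g\in L^2(0,T)$ for which the weak solution of \eqref{sys} exists on $[0,T]$ and satisfies
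\begin{equation}\label{goal}
h(T)=\bar h(T),\qquad h'(T)=\bar h'(T),\qquad u(T,\cdot)=\bar u(T,\cdot).
\end{equation}
\end{Theorem}

Near the target, the control time can be arbitrarily short.

\begin{Theorem}\label{mainloc}
Let $(\bar h,\bar u)$ be a free trajectory satisfying \eqref{hyp} and let $0<t_0<T$. There exists $\delta>0$ such that, if
$$
|h_0-\bar h(t_0)|+|\ell_0-\bar h'(t_0)|+\|u_0-\bar u(t_0,\cdot)\|_{L^2(0,1)}\leq\delta,
$$
then for some $g\in L^2(t_0,T)$ the weak solution starting from $(h_0,\ell_0,u_0)$ at time $t_0$ satisfies \eqref{goal}.
\end{Theorem}

In these statements $\bar h(T)$ may be rational, and $h_\infty$ may be approximated by rationals arbitrarily fast. They are thus not obtained by perturbing a controllability result at rest: the motion of the target is essential. Moving point controls for parabolic equations were studied by Khapalov \cite{Kha} and by Castro and Zuazua \cite{CZ}, mainly with regard to approximate controllability. Here the path cannot be designed, since it is imposed by the target. It is also a free boundary, and its speed tends to zero.

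The proof has three main ingredients. First, a change of unknowns turns \eqref{sys} into two heat equations, one for each side of the particle, with the clocks $\int h^{-2}dt$ and $\int(1-h)^{-2}dt$. If the particle moves with speed $v\neq0$, the ratio of their rates is not real at nearby complex times. One side can then be observed along a path on which the other side is damped. This gives observability up to a compact term, with a cost polynomial in $1/v$. Second, an unobserved adjoint solution can be continued to $t=+\infty$, against the natural direction of its equation. There the irrationality of $h_\infty$ forces it to vanish. Third, the target can be approached at any exponential rate, uniformly in the initial data. This compensates for the cost, because $v$ decays at most exponentially along a sequence of times.

Several tools are borrowed. Prescribing $h$ and computing $g$ afterwards is the device of \cite{RRT}. The change of unknowns combines the Cole--Hopf transform with the transform used for a quantum particle in a variable domain, see \cite{Bea}. The test functions of Section \ref{sec_adj} are in the spirit of the moment method \cite{FR}. Propagation of smallness by time analyticity is used for instance in \cite{EMZ}, and the weighted fixed point is a variant of the source term method of \cite{LTT}.

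We do not treat targets with a rational limit $h_\infty$, and we do not estimate $T_*$ or the size of $g$.

Section \ref{sec_pre} contains the change of unknowns and the statements of two auxiliary results. Theorems \ref{main} and \ref{mainloc} are deduced from them in Section \ref{sec_proof}. The auxiliary results concern the adjoint system and the free trajectories, and they are proved in Sections \ref{sec_adj} and \ref{sec_free}.

\section{Preliminaries}\label{sec_pre}
\begin{Def}
A weak solution of \eqref{sys} is a pair $h\in C^1([0,T];(0,1))$, $u\in C^0([0,T];L^2)\cap L^2(0,T;H^1_0)$ which takes the initial data, satisfies $h'(t)=u(t,h(t))$ almost everywhere, and satisfies
$$
\Big[\int_0^1u\psi\,dx+mh'\xi\Big]_0^t=\int_0^t\!\!\int_0^1\Big(u\partial_t\psi-\partial_xu\,\partial_x\psi+\frac{u^2}2\partial_x\psi\Big)dx\,ds+\int_0^t(mh'\xi'+g\xi)\,ds
$$
for all $t$ and all $\psi\in H^1(0,T;L^2)\cap L^2(0,T;H^1_0)$ such that $\xi=\psi(\cdot,h(\cdot))$ belongs to $H^1(0,T)$.
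\end{Def}

We use two known facts, taken from \cite[Theorems 4.1 and 5.1]{CMRT} and \cite[Theorem 4.1 and Section 3]{RRT}.

\begin{Proposition}\label{known}
{\rm (a)} For data in $(0,1)\times\R\times L^2(0,1)$ and $g\in L^2(0,T)$, system \eqref{sys} has a unique weak solution as long as the particle does not touch the boundary.

{\rm (b)} Let $h\in H^2(t_0,t_1)$ map $[t_0,t_1]$ into $(0,1)$, and let $u(t_0)\in H^1_0(0,1)$ satisfy $u(t_0,h(t_0))=h'(t_0)$. Then the first three equations of \eqref{sys} have a unique solution $u\in C^0([t_0,t_1];H^1_0)\cap H^1(t_0,t_1;L^2)$ with $\partial_{xx}u$ square integrable on each side of the particle. The pair $(h,u)$ is the weak solution associated with $g=mh''-\llbracket\partial_xu\rrbracket\in L^2(t_0,t_1)$.
\end{Proposition}

We can therefore regard $h\in H^2$ as the control. Put $L_1=h$, $L_2=1-h$, $\epsilon_1=1$, $\epsilon_2=-1$ and, for $y\in(0,1)$,
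$$
U_1(t,y)=u(t,L_1y),\qquad U_2(t,y)=-u(t,1-L_2y),\qquad a_j=L_j^{-2},\qquad V_j=\tfrac14L_jL_j''y^2 .
$$
System \eqref{sys} becomes
\begin{equation}\label{U}
\begin{gathered}
\partial_tU_j=a_j\partial_y^2U_j-L_j^{-1}(U_j-L_j'y)\partial_yU_j,\qquad U_j(t,0)=0,\qquad U_j(t,1)=L_j',\\
mh''=L_2^{-1}\partial_yU_2(t,1)-L_1^{-1}\partial_yU_1(t,1)+g.
\end{gathered}
\end{equation}
Let $A=-\partial_y^2$ with Neumann conditions on $(0,1)$. Its eigenvalues are $\lambda_n=n^2\pi^2$, with eigenfunctions $e_0=1$ and $e_n=\sqrt2\cos(n\pi y)$. We write $H=L^2(0,1)^2$, with norm $\|\cdot\|$, and $H_1=H^1(0,1)^2$. For $I=(t_0,t_1)$ we set
$$
\mc E(I)=H^1(I;H)\cap L^2(I;D(A)^2)\subset C^0(\bar I;H_1),\qquad
P_hf=\big(\partial_tf_j+a_jAf_j-V_jf_j\big)_{j=1,2}.
$$
Products of pairs are taken componentwise. By standard parabolic theory, $f\mapsto(f(t_0),P_hf)$ is an isomorphism from $\mc E(I)$ onto $H_1\times L^2(I;H)$. It depends analytically on $h\in H^2(I)$.

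\begin{Lemma}\label{CH}
Let $(h,u)$ be as in Proposition \ref{known}{\rm (b)} and let $G_j=\frac{L_j}2\int_y^1(U_j-L_j'y')\,dy'$. Assume that $f\in\mc E(I)$ solves $P_hf=cf$ for some $c\in L^2(I;\R^2)$, and that $f_j(t_0)$ is a positive multiple of $e^{G_j(t_0)}$. Then $f_j(t)$ is a positive multiple of $e^{G_j(t)}$ for all $t$, so that
\begin{equation}\label{Uf}
U_j=L_j'y-\frac{2\,\partial_yf_j}{L_jf_j}.
\end{equation}
\end{Lemma}

\begin{proof}
We drop the index $j$. The function $G_y=-\frac L2(U-L'y)$ vanishes at $y=0$ and $y=1$, and
$$
\partial_y\big(G_t-a(G_{yy}+G_y^2)-V\big)=-\tfrac L2\big(U_t-aU_{yy}+L^{-1}(U-L'y)U_y\big)=0.
$$
Hence $P_he^G=\tilde c\,e^G$ for some $\tilde c\in L^2(I)$. By uniqueness, $f$ is a constant multiple of $e^G\exp\int_{t_0}^t(c-\tilde c)$.
\end{proof}

The next result is proved in Section \ref{sec_free}. We set
$$
E=\int_0^1u^2\,dx+m(h')^2,\qquad
\mc V=\{(U_1,U_2,\ell)\in H_1\times\R\ ;\ U_j(0)=0,\ U_j(1)=\epsilon_j\ell\}.
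$$

\begin{Proposition}\label{free}
Let $(h,u)$ be a free trajectory.
\begin{enumerate}
\item[\rm (i)] It is global, $E$ is nonincreasing and decays exponentially, and $h(t)\to h_\infty\in(0,1)$. The functions $h$ and $t\mapsto U_j(t)\in H^2(0,1)$ are analytic on $(0,\infty)$.
\item[\rm (ii)] There are $R_0,C>0$ such that, for all large $T$, these functions are holomorphic in $|t-T|<R_0$ and satisfy there $|h'(t)|+\|U_j(t)\|_{H^2}\leq CE(T)^{1/2}$.
\item[\rm (iii)] Under \eqref{hyp}, there are $C>0$ and $T_k\to\infty$ such that $e^{-CT_k}\leq E(T_k)^{1/2}\leq C|h'(T_k)|$.
\end{enumerate}
Moreover, \eqref{hyp} holds for a residual set of initial data in $(0,1)\times\mc V$.
\end{Proposition}

From now on we fix a target satisfying \eqref{hyp}, together with the sequence $T_k$. Unless otherwise stated, $L_j,a_j,V_j$ are those of $\bar h$. Define
\begin{equation}\label{fbar}
b_j=\frac{L_j'-\partial_y\bar U_j(t,1)}{2L_j}+\frac{L_jL_j''}4,\qquad F_j(t)=\exp\Big(-\int_t^\infty b_j\Big),\qquad \bar f_j=F_je^{\bar G_j}.
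\end{equation}
As in Lemma \ref{CH}, $P_{\bar h}\bar f$ is the product of $\bar f$ by a function of $t$. Evaluation at $y=1$ shows that $P_{\bar h}\bar f=0$. By Proposition \ref{free}, $\bar f(t)\to\mathbf 1=(1,1)$ in $H^2$ and $V_j\to0$ exponentially.

Linearizing $P_{\bar h+\eta}(\bar f+\theta)=c(\bar f+\theta)$ gives $P_{\bar h}\theta=\mc B\eta+c\bar f$, where
$$
(\mc B\eta)_j=\epsilon_j\Big(-2L_j^{-3}\eta\,\partial_y^2\bar f_j+\tfrac14(L_j''\eta+L_j\eta'')y^2\bar f_j\Big).
$$
The adjoint system is
\begin{equation}\label{adj}
\partial_tz_j=a_jAz_j-V_jz_j,\qquad j=1,2.
\end{equation}
A solution on an interval with right end $T$ is a real function which is locally in $\mc E$; nothing is required at $T$. It extends uniquely to earlier times. It is analytic in time (Lemma \ref{holo}), and hence smooth in $y$. The numbers $\mu_j(z)=\int_0^1z_j\bar f_j\,dy$ do not depend on $t$.

\begin{Lemma}\label{dual}
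For $z$ solving \eqref{adj} on $I$ and $\eta\in C_c^\infty(I)$, one has $\int_I\langle\mc B\eta,z\rangle\,dt=\int_I\eta\,\mc O\,dt$, where
\begin{equation}\label{obs}
\mc O=\sum_{j=1}^2\big(p_jZ_j'+q_jZ_j\big),\qquad Z_j(t)=z_j(t,1),
\end{equation}
with $p_j=\epsilon_jF_j/(2L_j)$ and $q_j=p_j(L_jL_j''/2-b_j)$.
\end{Lemma}

\begin{proof}
We drop the index and the bar. Let $M=\int_0^1y^2fz$ and $J=\int_0^1y(f_yz-fz_y)$. Integrations by parts give
$$
L^2M'=-2J,\qquad J'=LL''M+a(f_{yy}z+fz_{yy})(t,1)-4a\int_0^1f_{yy}z .
$$
Since $(LM)''=L''M-2J'/L$, the contribution of one side to $\mc O$ is $\epsilon$ times
$$
-2L^{-3}\int_0^1f_{yy}z+\tfrac14L''M+\tfrac14(LM)''=-\frac a{2L}(f_{yy}z+fz_{yy})(t,1).
$$
It remains to use $af_{yy}=F'-VF$ and $az_{yy}=-Z'-VZ$ at $y=1$.
\end{proof}

We call \emph{frozen} the system \eqref{adj}--\eqref{obs} with $h\equiv h_\infty$, $q_j=0$ and nonzero constants $p_j$.

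\begin{Lemma}\label{frozen}
If a solution of the frozen system has $\mc O=0$ on an interval, then $z_1$ and $z_2$ are constants.
\end{Lemma}

\begin{proof}
Write $z_j=\sum_nc_{j,n}e^{a_j\lambda_nt}e_n$. The series $\mc O=\sum_{j}\sum_{n\geq1}p_ja_j\lambda_ne_n(1)c_{j,n}e^{a_j\lambda_nt}$ vanishes near $-\infty$ by analyticity. Its exponents are distinct because $L_1/L_2\notin\mathbb Q$. Hence $c_{j,n}=0$ for $n\geq1$.
\end{proof}

Given $T$ and $r>0$, we use the notation
$$
I=(T-r,T),\qquad\rho(t)=\exp\big(-(T-t)^{-8}\big),\qquad\|\mc O\|_*=\|\rho^5\mc O\|_{H^{-2}(I)}.
$$
Let $\mc Z$ be the space of solutions of \eqref{adj} on $[T-r,T)$ with $\rho^4z\in L^2(I;H)$. By Lemma \ref{dual}, $\|\mc O\|_*$ is finite on $\mc Z$. The following inequality, proved in Section \ref{sec_adj}, is the core of the paper.

\begin{Theorem}\label{thobs}
The inequality
\begin{equation}\label{OBS}
\sup_{t\in I}\rho^6\|z(t)\|\leq K\big(\|\mc O\|_*+|\mu(z)|\big),\qquad z\in\mc Z,
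\end{equation}
holds in the following two cases.
\begin{enumerate}
\item[\rm (a)] If $T>0$ and $\bar h'(T)\neq0$, it holds for every small $r$, with some $K$.
\item[\rm (b)] For every small $r$ there is $C_1>0$ such that it holds with $T=T_k$ and $K=e^{C_1T_k}$ for all large $k$.
\end{enumerate}
\end{Theorem}

\section{Proof of Theorems \ref{main} and \ref{mainloc}}\label{sec_proof}
We first deduce from \eqref{OBS} a local result with an explicit radius.

\begin{Proposition}\label{local}
Let $t_0>0$. For every small $r$ there is $\delta_0>0$ with the following property. Assume that $T-r\geq t_0$, that \eqref{OBS} holds with some $K\geq1$, and that $\|\theta_0\|_{H_1}\leq\delta_0K^{-2}$. Then there are $\eta\in H^2_0(I)$, $c\in L^2(I;\R^2)$ and $f\in\mc E(I)$ such that $0<\bar h+\eta<1$ and
$$
P_{\bar h+\eta}f=cf,\qquad f(T-r)=\bar f(T-r)+\theta_0,\qquad f(T)=\bar f(T).
$$
\end{Proposition}

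\begin{proof}
The target obeys uniform bounds on $[t_0,\infty)$, so the constants below do not depend on $T$.

\underline{Step 1: Decay of the state.} Let $\theta\in\mc E(I)$ vanish near $T$. Put $\varphi=4(T-t)^{-8}$, $w=e^\varphi\theta$ and $B=(a_jA-V_j)_j$. Since $\rho^{-4}P_{\bar h}\theta=w'+(B-\varphi')w$, we have
$$
\int_I\|\rho^{-4}P_{\bar h}\theta\|^2=\int_I\Big(\|w'\|^2+\|(B-\varphi')w\|^2+\varphi''\|w\|^2-\langle B'w,w\rangle\Big)-\langle(B-\varphi')w,w\rangle\big|_{t=T-r}.
$$
Here $|\langle B'w,w\rangle|\leq\|(B-\varphi')w\|^2+C(1+\varphi')\|w\|^2$ with $C$ independent of $r$, and $\varphi''\geq9\varphi'/r$. For small $r$ this bounds $w$ in $L^2(I;H)$. Parabolic regularity applied to $\rho^{-3}\theta$ then gives
\begin{equation}\label{decay}
\|\rho^{-3}\theta\|_{\mc E(I)}\leq C\big(\|\theta(T-r)\|_{H_1}+\|\rho^{-4}P_{\bar h}\theta\|_{L^2(I;H)}\big).
\end{equation}
The pairs $(\theta(T-r),P_{\bar h}\theta)$ just considered form a subspace of $H_1\times\rho^4L^2(I;H)$. An element of its annihilator is a transposition solution of \eqref{adj}. By parabolic regularity, it has the form $(z(T-r),z)$ with $z\in\mc Z$. By the Hahn--Banach theorem, \eqref{decay} therefore holds for every $\theta\in\mc E(I)$ such that $\rho^{-4}P_{\bar h}\theta\in L^2(I;H)$ and
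\begin{equation}\label{orth}
\langle\theta(T-r),z(T-r)\rangle+\int_I\langle P_{\bar h}\theta,z\rangle=0\qquad\text{for all }z\in\mc Z.
\end{equation}

\underline{Step 2: The linear problem.} Let $\mc R$ be a source term with $N=\|\theta_0\|_{H_1}+\|\rho^{-6}\mc R\|_{L^2(I;H)}<\infty$. By \eqref{OBS},
$$
\Big|\langle\theta_0,z(T-r)\rangle+\int_I\langle\mc R,z\rangle\Big|\leq CKN\big(\|\mc O\|_*+|\mu(z)|\big),\qquad z\in\mc Z.
$$
The Riesz theorem and Lemma \ref{dual} give $(\xi,\kappa)\in H^2_0(I)\times\R^2$, linear in $(\theta_0,\mc R)$ and of norm at most $CKN$, such that the solution of
$$
P_{\bar h}\theta=\mc B\eta+c\bar f+\mc R,\qquad\theta(T-r)=\theta_0,\qquad\eta=\rho^5\xi,\qquad c=\rho^5\kappa
$$
satisfies \eqref{orth}. By \eqref{decay}, $Y=(\rho^{-3}\theta,\xi,\kappa)$ has norm at most $CKN$ in $\mc E(I)\times H_0^2(I)\times\R^2$.

\underline{Step 3: Fixed point.} The equation $P_{\bar h+\eta}(\bar f+\theta)=c(\bar f+\theta)$ is the equation above with $\mc R=\mc R(Y)$. This remainder is a combination of
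$$
\eta\,\partial_y^2\theta,\quad\eta^2\partial_y^2\bar f,\quad\eta\theta,\quad\eta''\theta,\quad\eta\eta''(\bar f+\theta),\quad c\theta,
$$
whose coefficients are smooth functions of $(\bar h,\bar h'',\eta,y)$. Since $\|\rho^{-4}\eta\|_{H^2}\leq C\|\xi\|_{H^2}$, we have $\mc R(0)=0$ and, near $0$,
$$
\|\rho^{-6}(\mc R(Y)-\mc R(\tilde Y))\|_{L^2(I;H)}\leq C(\|Y\|+\|\tilde Y\|)\|Y-\tilde Y\|.
$$
If $\delta_0$ is small, Step 2 defines a contraction of the ball of radius $2C\delta_0/K$. Its fixed point gives $f=\bar f+\theta$ with $\theta(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a small $r$, and let $C_1$ and $\delta_0$ be given by Theorem \ref{thobs}(b) and by Proposition \ref{local} with $t_0=1$. We proceed in four steps.

\underline{Step 1: Joining the target particle.} This step is as in \cite{RRT}. We take $g=0$ up to a time $T_0\in(0,1)$, before any contact, at which $u(T_0)\in H^1_0$ and $u(T_0,h(T_0))=h'(T_0)$. From then on we prescribe a path $h$ of class $H^2$, and Proposition \ref{known}(b) provides $g\in L^2$. On $[T_0,1]$ we take any smooth path in $(0,1)$ with the given position and velocity at $T_0$ and with $(h,h')(1)=(\bar h,\bar h')(1)$. We describe the fluid by a positive solution $f$ of $P_hf=0$, as in Lemma \ref{CH}. At any time we may multiply each $f_j$ by a positive constant, since this does not change $u$.

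\underline{Step 2: Forgetting the initial data.} Take $h=\bar h$ on $[1,t]$, with $t$ large, and normalize $f$ by $\int_0^1f_j(t/2,y)\,dy=1$. Let $\omega(t)=\max_j\int_{t/2}^\infty\|V_j\|_{L^\infty}$, which tends to $0$. By the comparison principle, for $t'\in[t/2,t]$,
$$
e^{-\omega(t)}e^{-sA}f_j(t/2)\leq f_j(t')\leq e^{\omega(t)}e^{-sA}f_j(t/2),\qquad s=\int_{t/2}^{t'}a_j\geq t'-\frac t2 .
$$
The Neumann heat kernel tends uniformly to $1$ as $s\to\infty$. Hence $f-\bar f$ tends to $0$ uniformly on $[t-1,t]\times[0,1]$, and uniformly in the initial data. As $P_{\bar h}(f-\bar f)=0$, parabolic smoothing gives the following. For every $\delta>0$ there is $t_\delta$, independent of the data, such that $\|f(t)-\bar f(t)\|_{H_1}\leq\delta$ if this step ends at a time $t\geq t_\delta$.

\underline{Step 3: Approach at an arbitrary exponential rate.} Fix $\varepsilon>0$ with $2\varepsilon<e^{-4C_1}$. Suppose that at time $t$ we have $(h,h')=(\bar h,\bar h')$ and $f=\bar f+\theta_0$. We multiply $f$ by $\mathbf 1+\kappa$, with $\kappa\in\R^2$ small. We then take $h=\bar h+\eta(\cdot-t)$ on $[t,t+2]$, where $\eta\in H^2_0(0,1)$ is extended by zero.

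The resulting error $f(t+2)-\bar f(t+2)\in H_1$ is a $C^1$ function of $(\theta_0,\eta,\kappa)$ and of the parameter $(\bar h(t+\cdot),\bar f(t))\in H^2(0,2)\times H_1$. It vanishes when $(\theta_0,\eta,\kappa)=0$. The parameter tends to $(h_\infty,\mathbf 1)$, and for this limit value the differential at $0$ is
$$
(\theta_0,\eta,\kappa)\mapsto S(S\theta_0+\Gamma\eta+\kappa).
$$
Here $S=(e^{-a_jA})_j$ is computed at $h_\infty$, and $\Gamma\eta$ is the value at time $1$ of the solution of the limit equation $P_{h_\infty}\theta=\mc B\eta$, $\theta(0)=0$.

The vectors $\Gamma\eta+\kappa$ are dense in $H$. Indeed, a vector orthogonal to all of them is the final value of a solution of the frozen system with $\mc O=0$ and zero means, so it vanishes by Lemma \ref{frozen}. Moreover $S$ is compact from $H_1$ to $H$ and bounded from $H$ to $H_1$. Hence there is a bounded finite rank map $\theta_0\mapsto(\eta,\kappa)$ such that $\|S(S\theta_0+\Gamma\eta+\kappa)\|_{H_1}\leq\varepsilon\|\theta_0\|_{H_1}$. With this choice, there are $\delta>0$ and $t_1\geq t_\delta$ such that
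\begin{equation}\label{contr}
\|f(t+2)-\bar f(t+2)\|_{H_1}\leq2\varepsilon\|\theta_0\|_{H_1}\qquad\text{if }t\geq t_1,\ \|\theta_0\|_{H_1}\leq\delta.
\end{equation}

\underline{Step 4: Exact control.} For large $k$, we end Step 2 at the time $t\in[t_1,t_1+2)$ for which $T_k-r-t$ is an even integer, and we iterate \eqref{contr}. This gives
$$
\|(f-\bar f)(T_k-r)\|_{H_1}\leq\delta\,(2\varepsilon)^{(T_k-r-t_1-2)/2}\leq\delta_0e^{-2C_1T_k}
$$
for some $k$ independent of the initial data. Proposition \ref{local} and \eqref{Uf} give \eqref{goal} at time $T_*=T_k$. Afterwards we take $g=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainloc}]
By Proposition \ref{free}, $\bar h$ is analytic and not constant. Choose $T'\in(t_0,T)$ with $\bar h'(T')\neq0$, and a small $r<T'-t_0$. As in Step 1 above, we take $g=0$ up to a time $t_1$ at which the state is $H^1$ and compatible. We choose $t_1<(t_0+T'-r)/2$ so close to $t_0$ that the state is still within $2\delta$ of the target. With the normalization $f_j(t_1,1)=F_j(t_1)$, we have $\|f(t_1)-\bar f(t_1)\|_{H_1}=O(\delta)$.

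On $[t_1,T'-r]$ we take $h=\bar h+\eta$, where $\eta$ is the cubic polynomial which matches the position and velocity at $t_1$ and has a double zero at $T'-r$. Then $\|\eta\|_{H^2}=O(\delta)$, so $\|(f-\bar f)(T'-r)\|_{H_1}=O(\delta)$. For small $\delta$, Theorem \ref{thobs}(a) and Proposition \ref{local} bring the state onto the target at time $T'$. We finish with $g=0$.
\end{proof}

\section{The adjoint system in complex time}\label{sec_adj}
This section proves Theorem \ref{thobs}. Up to and including Lemma \ref{ext}, we consider \eqref{adj}--\eqref{obs} for arbitrary real analytic functions $h,p_j,q_j$ near $T$, with $0<h<1$ and $p_j\neq0$. We say that they satisfy (H) with constant $M_0$ if they are holomorphic in $|t-T|<1/M_0$ and
\begin{equation}\tag{H}
\begin{gathered}
0<v:=|h'(T)|\leq M_0,\qquad L_j(T)\geq M_0^{-1},\qquad M_0^{-1}\leq|p_j(T)|\leq M_0,\\
|h'|+|p_j'|+|q_j|\leq M_0v\quad\text{in this disc.}
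\end{gathered}
\end{equation}
Under (H), constants may depend on $M_0$ but \emph{not on $v$}. By Cauchy's estimates, $V_j$ and all derivatives of $a_j,p_j,q_j$ are $O(v)$ near $T$. The coefficients of the target satisfy (H) at every $T>0$ with $\bar h'(T)\neq0$. By Proposition \ref{free}, they satisfy it at $T_k$, for large $k$, with $M_0$ independent of $k$.

We introduce the two clocks $s_j(t)=\int_T^ta_j$. For small $R$, $s_j$ maps a neighborhood of $T$, in which $|\arg a_j|<\pi/4$, biholomorphically onto $\{|s|<R\}$. Let $\Omega_j$ be the part of this neighborhood where $\Re s_j<0$. Both $\Omega_1$ and $\Omega_2$ contain a sector $\Sigma=\{|\Im t|<T-\Re t<R'\}$. Under (H), $R$ and $R'$ depend only on $M_0$.

\begin{Lemma}\label{holo}
Let $z$ solve \eqref{adj} to the left of $T$. Then $z_j$ extends holomorphically to $\Omega_j$, with values in $D(A)$. Along any path in $\Omega_j$ from $t_0$ to $t$ on which $\Re s_j$ is nonincreasing,
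\begin{equation}\label{duh}
z_j(t)=e^{(s_j(t)-s_j(t_0))A}z_j(t_0)-\int_{t_0}^te^{(s_j(t)-s_j(t'))A}V_j(t')z_j(t')\,dt' .
\end{equation}
In particular,
\begin{equation}\label{cone}
\|z(t)\|\leq C\|z(t_0)\|\qquad\text{if }t,t_0\in\Sigma,\quad|\Im(t_0-t)|\leq\Re(t_0-t).
\end{equation}
\end{Lemma}

\begin{proof}
The operator $e^{sA}$ is a contraction for $\Re s\leq0$ and is holomorphic for $\Re s<0$. Fix $t_0$ and solve \eqref{duh} by Picard iteration, using paths which are segments in the variable $s_j$. This gives an $L^2$-valued holomorphic function on $\{|s_j|<R,\ \Re s_j<\Re s_j(t_0)\}$. It solves \eqref{adj} mode by mode, so $Az_j$ is holomorphic too. For real $t_0$ it extends $z_j$, and we let $t_0\to T$. Formula \eqref{duh} on other paths is checked mode by mode, and \eqref{cone} follows from Gronwall's lemma.
\end{proof}

We work on the ray
$$
t_\tau=T-\tau+i\gamma\tau,\qquad\tau>0,
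$$
where $\gamma\in(0,1/20)$ is an absolute constant, fixed in the proof of Proposition \ref{weighted}.

\begin{Lemma}\label{key}
Assume {\rm (H)} and put $\mc O_\tau=\sup_{|t-t_\tau|\leq\gamma\tau}|\mc O(t)|$. There are $\tau_0,C>0$ such that every solution satisfies
\begin{equation}\label{keyeq}
\|z(t_\tau)\|\leq Cv^{-1}\mc O_\tau+C\|z(t_{\tau+\tau^8})\|,\qquad0<\tau\leq\tau_0.
\end{equation}
\end{Lemma}

\begin{proof}
Let $z_{j,n}$ be the coefficient of $z_j$ on $e_n$. In Steps 1 to 4 we show that
\begin{equation}\label{mode}
|z_{j,n}(t_\tau)|\leq Cv^{-1}n^{-2}\mc O_\tau+Cn^{-3/4}\tau^{-1}\|z(t_\tau)\|\qquad\text{for }n\geq\tau^{-4}.
\end{equation}
By symmetry we take $j=1$. We set
$$
d=n^{-3/4}\leq\tau^3,\qquad\kappa=\min(1,\lambda_nv\tau d)\geq cv .
$$

\underline{Step 1: A path on which one side oscillates and the other is damped.} Let $\nu=a_2/a_1$ and $\nu_0=\nu(T)$. The number $\nu'(T)$ is real and its modulus is comparable to $v$, and $\Im\nu(t_\tau)=\gamma\tau\nu'(T)+O(v\tau^2)$. Replacing $t_\tau$ by its conjugate changes neither side of \eqref{mode}, so we may assume that $\Im\nu(t_\tau)\geq cv\tau$.

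For $0\leq\sigma\leq3d$, define $t(\sigma)$ by $s_1(t(\sigma))=s_1(t_\tau)+i\sigma$. This path stays within $C\tau^3$ of $t_\tau$. Write $s_2(t(\sigma))=s_2(t_\tau)+i\nu_0\sigma+S(\sigma)$. Then $S(0)=0$ and $S'=i(\nu-\nu_0)$, so that
\begin{equation}\label{S}
\Re S'\leq-cv\tau,\qquad|S'|\leq Cv\tau,\qquad|S^{(l)}|\leq Cv\quad(2\leq l\leq4).
\end{equation}
We regard all functions on the path as functions of $\sigma$. Put $\omega_{1,k}=\lambda_k$, $\omega_{2,k}=\nu_0\lambda_k$ and
$$
E_{1,k}(\sigma)=e^{i\omega_{1,k}\sigma},\qquad E_{2,k}(\sigma)=e^{i\omega_{2,k}\sigma}e^{\lambda_kS(\sigma)}.
$$
By \eqref{duh} and Gronwall's lemma,
\begin{equation}\label{duh2}
z_{j,k}(\sigma)=E_{j,k}(\sigma)z_{j,k}(t_\tau)+\int_0^\sigma\frac{E_{j,k}(\sigma)}{E_{j,k}(\sigma')}\,g_{j,k}(\sigma')\,d\sigma',\qquad\sum_{j,k}|g_{j,k}(\sigma')|^2\leq Cv^2\|z(t_\tau)\|^2 .
\end{equation}
Let $n_1=n$ and let $n_2$ be an integer closest to $n/\sqrt{\nu_0}$. Then
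\begin{equation}\label{gap}
|\omega_{j,k}-\lambda_n|\geq cn|k-n_j|\qquad\text{for all }j,k .
\end{equation}

\underline{Step 2: Wave packets.} We call \emph{packet} a function $w=e^{-i\lambda_n\sigma}W$ with $W$ supported in $[d,3d]$ and $|W^{(l)}|\leq Cd^{-1-l}$ for $0\leq l\leq4$. By \eqref{S}, the function $\sigma\mapsto e^{\lambda_k(S(\sigma)-S(\sigma'))}$ is bounded by $1$ on $[\sigma',3d]$, and its total variation there is at most $C$. One integration by parts gives, for every packet,
$$
\Big|\int_{\sigma'}^{3d}w(\sigma)\frac{E_{j,k}(\sigma)}{E_{j,k}(\sigma')}\,d\sigma\Big|\leq C\min\Big(1,\frac1{d|\omega_{j,k}-\lambda_n|}\Big).
$$
By \eqref{gap} and $dn\geq1$, this sequence in $k$ is bounded in $\ell^2$. Since $Z_j=\sum_ke_k(1)z_{j,k}$, formula \eqref{duh2} yields
\begin{equation}\label{packet}
\Big|\int wZ_j\Big|\leq C\|z(t_\tau)\|,\qquad
\Big|\int wZ_j-\sum_ke_k(1)z_{j,k}(t_\tau)\int wE_{j,k}\Big|\leq Cvd\,\|z(t_\tau)\|.
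\end{equation}

\underline{Step 3: A packet which selects one mode.} We construct a packet $w$ such that $\lambda_n\tilde w$ is also a packet, where $\tilde w(\sigma)=-\int_0^\sigma w$, and such that
\begin{equation}\label{select}
\Big|\int wE_{1,n}\Big|\geq c\kappa,\qquad\int wE_{1,k}=0\quad(k\neq n),\qquad\sum_k\Big|\int wE_{2,k}\Big|\leq C\frac{\kappa d}\tau .
\end{equation}
The function $K_n(\omega)=\sqrt\omega\sin\sqrt\omega/(\omega-\lambda_n)$ is entire of order $1/2$. We have $|K_n|\leq1$ on $[0,\infty)$, and $|K_n(\omega)|\geq2/(3\pi)$ if $\omega>0$ and $|\sqrt\omega-n\pi|\leq\pi/2$. Hence $\mc K(\omega)=K_n(\omega)K_{n_2}(\omega/\nu_0)$ satisfies $|\mc K(\lambda_n)|\geq c$. It vanishes at every $\omega_{j,k}$ with $k\neq n_j$, and in particular at $0$. Moreover, $(1+\lambda_n/|\omega|)|\mc K(\omega)|$ is at most $C$ for $\omega>0$ and at most $Ce^{C\sqrt{|\omega|}}$ for $\omega<0$.

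We write $\hat w(\omega)=\int we^{i\omega\sigma}d\sigma$. Fix a Gevrey function $\psi$ supported in $[1,2]$, with $\hat\psi(0)=1$ and $|\hat\psi(\omega)|\leq C\exp(-|\omega|^{9/10})$ on $\R$. Define $w_0$ by
$$
\hat w_0(\omega)=\frac{\mc K(\omega)}{\mc K(\lambda_n)}\,\hat\psi\big(d(\omega-\lambda_n)\big).
$$
For $\omega<0$ we have $|d(\omega-\lambda_n)|^{9/10}\geq|\omega-\lambda_n|^{9/16}$, which dominates $\sqrt{|\omega|}$. Therefore
$$
\big(1+\lambda_n/|\omega|\big)|\hat w_0(\omega)|\leq C\exp\big(-\tfrac12|d(\omega-\lambda_n)|^{9/10}\big),\qquad\omega\in\R\setminus\{0\} .
$$
By the Paley--Wiener theorem, $w_0$ is supported in $[d,2d]$. By Fourier inversion, $w_0$ and $\lambda_n\tilde w_0$ are packets.

The mode $(2,n_2)$ may be exactly resonant with the mode $(1,n)$. We remove it by using its damping. Set
$$
\chi=\exp\big(i(\omega_{2,n_2}-\lambda_n)d+\lambda_{n_2}S'(0)d\big),\qquad w(\sigma)=e^{-i\lambda_nd}w_0(\sigma-d)-\chi w_0(\sigma).
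$$
Then $w$ and $\lambda_n\tilde w$ are packets, $\hat w(\omega_{j,k})=0$ for $k\neq n_j$, and $\hat w(\lambda_n)=1-\chi$. By \eqref{S}, $|\chi|\leq e^{-c\kappa}$. This proves the first two claims of \eqref{select}. Next, again by \eqref{S},
$$
\Big|\int wE_{2,n_2}\Big|\leq C\sup_{d\leq\sigma\leq2d}\big|e^{\lambda_{n_2}(S(\sigma+d)-S(\sigma))}-e^{\lambda_{n_2}S'(0)d}\big|\leq C\lambda_nvd^2e^{-c\lambda_nv\tau d}\leq C\frac{\kappa d}\tau .
$$
Finally, let $k\neq n_2$. Since $\hat w(\omega_{2,k})=0$,
$$
\int wE_{2,k}=\int We^{i(\omega_{2,k}-\lambda_n)\sigma}\big(e^{\lambda_kS}-1\big)\,d\sigma .
$$
Put $x=\lambda_kv\tau d$. On $[d,3d]$ we have $|e^{\lambda_kS}|\leq e^{-cx}$ and $|\lambda_kS^{(l)}|\leq Cxd^{-l}$ for $0\leq l\leq4$. Hence $|\partial_\sigma^l(e^{\lambda_kS}-1)|\leq Cd^{-l}\min(1,x)$. Moreover
$$
\min(1,x)\leq\kappa(1+\lambda_k/\lambda_n)\leq C\kappa d|\omega_{2,k}-\lambda_n|.
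$$
Four integrations by parts and \eqref{gap} give $|\int wE_{2,k}|\leq C\kappa(dn|k-n_2|)^{-3}$. As $(dn)^{-3}=d$, this proves \eqref{select}.

\underline{Step 4: Testing the observation.} On the path, $\mc O=\sum_j(\pi_j\partial_\sigma Z_j+q_jZ_j)$ with $\pi_j=-ia_1p_j$. Hence
$$
\int\tilde w\,\mc O\,d\sigma=\sum_j\pi_j(0)\int wZ_j+\sum_j\int\Big((\pi_j-\pi_j(0))w+(q_j-\partial_\sigma\pi_j)\tilde w\Big)Z_j .
$$
The left side is at most $C\lambda_n^{-1}\mc O_\tau$ in modulus. The last bracket is $vd$ times a packet. By \eqref{packet} and \eqref{select},
$$
\kappa|z_{1,n}(t_\tau)|\leq C\lambda_n^{-1}\mc O_\tau+C\Big(vd+\frac{\kappa d}\tau\Big)\|z(t_\tau)\|.
$$
Dividing by $\kappa\geq cv$ gives \eqref{mode}.

\underline{Step 5: Summation.} Let $N=C_2\tau^{-4}$ and let $\Pi$ be the projection onto the modes $n\leq N$. If $C_2$ is large, taking the $\ell^2$ norm of \eqref{mode} over $n>N$ gives
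$$
\|(1-\Pi)z(t_\tau)\|\leq Cv^{-1}\mc O_\tau+\tfrac14\|z(t_\tau)\|.
$$
We then apply \eqref{duh} along the ray from $t_\tau$ to $t_{\tau+\tau^8}$. Since $N^2\tau^8=C_2^2$, the semigroup factor has a uniformly bounded inverse on the range of $\Pi$. Thus $\|\Pi z(t_\tau)\|\leq C\|z(t_{\tau+\tau^8})\|+C\tau^8\|z(t_\tau)\|$, and \eqref{keyeq} follows for small $\tau$.
\end{proof}

We now return to real times.

\begin{Proposition}\label{weighted}
There is an absolute constant $\alpha\in(0,1/2]$ with the following property. Assume {\rm (H)} and let $r$ be small, depending on $M_0$. There are $C>0$ and $\tau_1\in(0,r)$, depending only on $M_0$ and $r$, such that
\begin{equation}\label{weq}
\sup_{t\in I}\rho^6\|z(t)\|\leq Cv^{-1/\alpha}\|\mc O\|_*+C\|z(T-\tau_1)\|,\qquad z\in\mc Z.
\end{equation}
\end{Proposition}

\begin{proof}
There is $\alpha\in(0,1/2]$ such that every bounded holomorphic function $\Phi$ in $|\zeta|<4$ satisfies
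\begin{equation}\label{two}
\sup_{|\zeta|\leq2}|\Phi|\leq C\|\Phi\|_{H^{-2}(-1,1)}^\alpha\sup_{|\zeta|<4}|\Phi|^{1-\alpha}.
\end{equation}
Indeed, interpolation between $H^{-2}$ and $H^4$ and Cauchy's estimates give such a bound on $[-1/2,1/2]$, and the two-constants theorem extends it to $|\zeta|\leq2$. We fix $\gamma$ so small that $\beta=(1-12\gamma)^{-8}$ satisfies $\beta(11-\alpha)<11$. In particular $\beta<22/21$.

Write $\rho_\tau=\exp(-\tau^{-8})$ and, for a small $\tau_1$, let
$$
M=\sup_{0<\tau\leq4\tau_1}\rho_\tau^{11/2}\|z(t_\tau)\|.
$$
By \eqref{cone}, $\|z(t_\tau)\|\leq C\|z(T-\tau')\|$ for $(1-2\gamma)\tau\leq\tau'\leq(1-\gamma)\tau$. Averaging in $\tau'$ and using $\rho^4z\in L^2$ shows that $M<\infty$.

Let $\tau\leq2\tau_1$. In the disc with center $T-\tau$ and radius $5\gamma\tau$, \eqref{cone} gives $\|z\|\leq C\|z(t_{(1-12\gamma)\tau})\|\leq CM\rho_\tau^{-11\beta/2}$. Put $\Phi(\zeta)=\mc O(T-\tau+\gamma\tau\zeta)$. By Cauchy's estimates and \eqref{adj}, and by the definition of $\|\cdot\|_*$,
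$$
\sup_{|\zeta|<4}|\Phi|\leq C\tau^{-2}\rho_\tau^{-11\beta/2}M,\qquad\|\Phi\|_{H^{-2}(-1,1)}\leq C\tau^{-C}\rho_\tau^{-5\beta}\|\mc O\|_* .
$$
Then \eqref{two} and $\beta(11-\alpha)<11$ give $\rho_\tau^{11/2}\mc O_\tau\leq C\|\mc O\|_*^\alpha M^{1-\alpha}$. Also $\rho_\tau/\rho_{\tau+\tau^8}\to0$ as $\tau\to0$. If $\tau_1$ is small, Lemma \ref{key} therefore yields
$$
\rho_\tau^{11/2}\|z(t_\tau)\|\leq Cv^{-1}\|\mc O\|_*^\alpha M^{1-\alpha}+\tfrac12M,\qquad\tau\leq2\tau_1 .
$$
For $2\tau_1\leq\tau\leq4\tau_1$ we have $\|z(t_\tau)\|\leq C\|z(T-\tau_1)\|$. By Young's inequality, $M$ is bounded by the right side of \eqref{weq}. Finally, $\|z(T-\tau)\|$ is at most $C\|z(t_{(1-\gamma)\tau})\|\leq CM\rho_\tau^{-6}$ for $\tau\leq\tau_1$, and at most $C\|z(T-\tau_1)\|$ for $\tau_1\leq\tau\leq r$.
\end{proof}

To remove the last term of \eqref{weq} we need unique continuation. The next lemma allows us to study it at $t=+\infty$. We say that $h$ is \emph{even about} $T$ if $h(2T-t)=h(t)$ near $T$.

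\begin{Lemma}\label{ext}
Assume that $h$ is not even about $T$. If $z$ solves \eqref{adj} to the left of $T$ and $\mc O=0$, then $z$ extends as an analytic solution beyond $T$.
\end{Lemma}

\begin{proof}
The curves $\Re s_1=0$ and $\Re s_2=0$ do not coincide near $T$. Otherwise $s_2\circ s_1^{-1}$ would preserve the real and imaginary axes, so it would be odd. Its derivative $(h/(1-h))^2$ would be even in $s_1$, and so would $h$. Then $t-T=\int h^2\,ds_1$ would be odd in $s_1$, and $h$ would be even about $T$.

Exchanging the indices if necessary, we find a point $t^*\in\Omega_2$, as close to $T$ as we wish, with $\Re s_1(t^*)=0$. The right side of the differential equation
$$
p_1Z_1'+q_1Z_1=-p_2Z_2'-q_2Z_2
$$
is holomorphic near $t^*$. Hence $Z_1$ extends holomorphically from $\Omega_1$ to a neighborhood of $t^*$. In $\Omega_1$, equation \eqref{adj} and the Neumann condition at $y=1$ give $z_1=Z_1+\mc Jz_1$, where
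$$
\mc J\zeta(t,y)=-\int_1^y(y-y')L_1^2(\partial_t+V_1)\zeta(t,y')\,dy'.
$$
For $\zeta$ holomorphic in $t$, Cauchy's estimates give $\mc J^k\zeta=O((Ck)^k/(2k)!)$ locally uniformly. Thus $z_1=\sum_k\mc J^kZ_1$, and this series extends $z_1$ to a neighborhood of $t^*$. The equation and both Neumann conditions persist by analytic continuation.

We now start the iteration of Lemma \ref{holo} from a point $t_0$ near $t^*$ with $\Re s_1(t_0)>0$. It extends $z_1$ to $\{|s_1|<R,\ \Re s_1<\Re s_1(t_0)\}$, which is a neighborhood of $T$. Then $Z_1$ is holomorphic near $T$. The argument of the previous paragraph, applied at the point $T$ with the indices exchanged, extends $z_2$.
\end{proof}

We return to the target. We shall use the following compactness property. Consider solutions on the intervals $(T_k-r,T_k)$, translated to a fixed interval and locally bounded there in $H$. By \eqref{cone}, Cauchy's estimates and \eqref{adj}, they and their time derivatives are locally bounded in $D(A)^2$. A subsequence therefore converges locally in $C^1$, with values in $H_1$, to a solution of the frozen system. The same holds on a fixed interval, the limit then being a solution of \eqref{adj}.

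\begin{Lemma}\label{even}
The function $\bar h$ is not even about any $T>0$.
\end{Lemma}

\begin{proof}
Suppose that it is even about $T$. It is not even about any other point, for otherwise it would be periodic and convergent, hence constant. By \eqref{fbar} and $L_2L_2''-L_1L_1''=-\bar h''$, the last equation of \eqref{U} with $g=0$ integrates to
$$
2\log(F_1/F_2)=(m+\tfrac12)\bar h'+\log(L_1/L_2)+\text{constant}.
$$
By evenness, $z(t)=\bar f(2T-t)$ solves \eqref{adj} on $(0,2T)$, and
$$
Z_1=\Theta Z_2,\qquad\Theta=c_0(L_1/L_2)^{1/2}e^{-(2m+1)\bar h'/4},\qquad c_0>0 .
$$
Thus $\mc O=0$ for the coefficients $(p_1,q_1,p_2,q_2)=(1,0,-\Theta,-\Theta')$. By Lemma \ref{ext}, $z$ extends analytically to $(0,\infty)$. It vanishes at no time, since it would then vanish at all earlier times.

These coefficients satisfy (H) at $T_k$ uniformly in $k$. By \eqref{weq} and compactness, a subsequence of $z(T_k+\cdot)/\|z(T_k-\tau_1)\|$ converges to a nonzero solution of the frozen system with $\mc O=0$. By Lemma \ref{frozen} its two components are constants, and by $Z_1=\Theta Z_2$ neither is zero. So $z_j(T_k-\tau_1,\cdot)$ has a strict sign along the subsequence. The maximum principle propagates this sign to earlier times, so $z_j>0$ everywhere.

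Consequently, $\bar h(2T-t)$, $z(2T-t)$ and \eqref{Uf} extend the target analytically to a free solution on $(-\infty,2T)$. Its energy tends to $0$ along the times $2T-T_k+\tau_1\to-\infty$. Since the energy is nonincreasing, it vanishes identically. This contradicts \eqref{hyp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thobs}]
We begin with (b). Let $v_k=|\bar h'(T_k)|$. We claim that for some $C$ and all large $k$,
$$
\sup_I\rho^6\|z\|\leq C\big(v_k^{-1/\alpha}\|\mc O\|_*+|\mu(z)|\big),\qquad z\in\mc Z,\quad T=T_k .
$$
Otherwise, along a subsequence, there are solutions $z^k$ for which the left side is $1$ and the bracket tends to $0$. By \eqref{weq}, $\|z^k(T_k-\tau_1)\|\geq c>0$. By compactness we obtain a nonzero solution of the frozen system with $\mc O=0$ and zero means. This contradicts Lemma \ref{frozen}. The claim and Proposition \ref{free}(iii) give (b).

If (a) fails, the same argument at the fixed time $T$ gives a nonzero solution $z$ of \eqref{adj} on $I$ with $\mc O=0$ and $\mu(z)=0$. By Lemmas \ref{ext} and \ref{even}, it extends analytically to $(T-r,\infty)$, with the same two properties. By (b) it vanishes on $(T_k-r,T_k)$ for large $k$. Hence it vanishes identically, which is a contradiction.
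\end{proof}

\section{Free trajectories}\label{sec_free}
We prove Proposition \ref{free} by classical methods: the Dirichlet quotient, as in \cite{FS}, and the parameter trick of \cite{Ang}. Let $X=(U_1,U_2,\ell)$ and let $\mc D$ be the subspace of $\mc V$ where $U_j\in H^2$. For $g=0$, system \eqref{U} reads
\begin{equation}\label{abs}
X'+\mc A(h)X=Q(h,X),\qquad h'=\ell,
\end{equation}
where
$$
\mc A(h)X=\Big(-a_1\partial_y^2U_1,\ -a_2\partial_y^2U_2,\ \frac{\partial_yU_1(1)}{mL_1}-\frac{\partial_yU_2(1)}{mL_2}\Big).
$$
The map $Q$ is analytic in $h$ and quadratic from $\mc V$ to $H\times\R$. The operator $\mc A(h)$, with domain $\mc D$, is self-adjoint and positive definite for the norm $\|X\|_h^2=\sum_jL_j\|U_j\|_{L^2}^2+m\ell^2=E$. Its quadratic form is
$$
D=\sum_jL_j^{-1}\|\partial_yU_j\|_{L^2}^2=\int_0^1(\partial_xu)^2\,dx .
$$
By maximal regularity and a contraction argument, \eqref{abs} has a local solution $X\in H^1(H\times\R)\cap L^2(\mc D)$ for data in $(0,1)\times\mc V$. The existence time is uniform when $h$ stays in a compact set and $X$ is bounded in $\mc V$. A weak solution lies in $\mc V$ at almost every time. By uniqueness, it suffices to study these strong solutions.

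\underline{Step 1: Energy and position.} We have $E'=-2D\leq-cE$, so $D$ and $|\ell|$ are integrable. Testing \eqref{sys} with $\psi=\min\big(x/h,(1-x)/(1-h)\big)$ gives
$$
\frac d{dt}\Big(\int_0^1u\psi\,dx+m\ell+\log\frac h{1-h}\Big)=\int_0^1\Big(u\partial_t\psi+\frac{u^2}2\partial_x\psi\Big)dx .
$$
The right side is at most $2\|u\|_{L^\infty}^2\leq2D$ in modulus. Hence $h$ stays in a compact subset of $(0,1)$.

\underline{Step 2: Dirichlet quotient.} While $E>0$, let $\Lambda=D/E$. The variation of $h$ contributes $O(|\ell|\Lambda)$ to $\Lambda'$, and $\|Q\|_h\leq CD$. Therefore
$$
\Lambda'=\frac2E\big\langle Q-\mc AX,(\mc A-\Lambda)X\big\rangle_h+O(|\ell|\Lambda)\leq-\frac{\|(\mc A-\Lambda)X\|_h^2}E+C(D+|\ell|)\Lambda .
$$
So $\Lambda$ is bounded, the solution is global, and $h$ converges. If the solution is not at rest, then $E'=-2\Lambda E$ shows that $E$ never vanishes and that, for large $t$,
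\begin{equation}\label{lower}
E(t)\geq e^{-Ct},\qquad\|X(t-1)\|_{\mc V}^2\leq CE(t).
\end{equation}
Moreover $\|(\mc A-\Lambda)X\|_h^2/E$ is integrable, so it tends to $0$ along a sequence $T_k\to\infty$. The vectors $X(T_k)/E(T_k)^{1/2}$ are bounded in $\mc D$. A subsequence converges in $\mc V$ to an eigenvector of $\mc A(h_\infty)$, with an eigenvalue $\Lambda_\infty>0$.

Suppose that the last component of this eigenvector is zero. Then $U_1$ and $U_2$ satisfy Dirichlet conditions and $\partial_yU_1(1)/L_1=\partial_yU_2(1)/L_2$, so both are nonzero. Hence $L_j\sqrt{\Lambda_\infty}\in\pi\mathbb N$ for $j=1,2$, and $h_\infty$ is rational. This proves (iii).

\underline{Step 3: Analyticity.} For complex $\lambda$ near $1$ and complex data $(h^0,X^0)$, consider
\begin{equation}\label{param}
X'+\lambda\mc A(h)X=\lambda Q(h,X),\qquad X(0)=X^0,\qquad h=h^0+\lambda\int_0^t\ell .
\end{equation}
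On a bounded time interval, the linearization at a real solution with $\lambda=1$ is an isomorphism in the maximal regularity space. By the holomorphic implicit function theorem, the solution of \eqref{param} is holomorphic in $(\lambda,h^0,X^0)$. For real parameters, it is the solution of \eqref{abs} at time $\lambda t$. Thus the solutions of \eqref{abs} are analytic in the data and in $t>0$, with values in $\mc V$. By the equation, they are analytic in $t$ with values in $\mc D$. This completes (i).

The same theorem applies near $(\lambda,h^0,X^0)=(1,h_\infty,0)$ on the whole half-line, in the space where $e^{\varepsilon t}X$ has maximal regularity, with $\varepsilon>0$ small. The solution $X$ vanishes when $X^0=0$, so its norm is $O(\|X^0\|_{\mc V})$. Take as data the state at time $T-1$ and evaluate at time $1$. This extends $X$ to a disc of fixed radius around $T$, where $\|X\|_{\mc V}\leq C\|X(T-1)\|_{\mc V}$. Cauchy's estimate, \eqref{abs} and \eqref{lower} give (ii).

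\underline{Step 4: Genericity.} The half-line construction shows that $h_\infty=h^0+\int_0^\infty\ell$ is analytic in the data near every state of rest. By composition with the flow, it is analytic on the connected set $(0,1)\times\mc V$. It is not constant, since it equals $h^0$ when $X^0=0$. Each of its level sets is therefore closed and nowhere dense, and so is the set $\{X^0=0\}$. The data for which \eqref{hyp} fails form a countable union of such sets. \qed

\end{document}
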